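\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Select}{\textsc{Select}}
\newcommand{\Zv}{Z_{\mathrm{vis}}}
\newcommand{\Zi}{Z_{\mathrm{in}}}

\begin{document}

\title{Private Selection is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Talwar showed that one can run an $\eps$-differentially private algorithm many times and release a good run at a privacy cost of $O(\eps)$. We determine what else can be done at this price. Every black-box procedure that turns an $\eps$-private algorithm into a $c\eps$-private one can be simulated by their selection algorithm, applied to a candidate that guesses an answer from $\lfloor c\rfloor$ runs and then tests it. For each constant $c\ge1$, the simulation is $O(c\eps)$-private and makes polynomially more runs. This characterizes the optimal privacy cost of every task in their model, up to a constant factor, in terms of non-private algorithms that tolerate biased samples.

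Along the way we show that any test that tolerates biased samples can be run on a private algorithm at a privacy cost independent of its sample size. We also show that adaptive hyperparameter search at constant privacy overhead is at most polynomially faster than random search, and that the privacy cost of learning from the outputs of a private algorithm is determined by sample compression.
\end{abstract}
\maketitle

\section{Introduction}

Differential privacy~\cite{DMNS} limits how far a single record can move the output distribution of an algorithm.

\begin{definition}[Differential Privacy]
A randomized algorithm $\M$ is $(\eps,\delta)$-differentially private (DP) if
\[
\Pr[\M(D)\in E]\le e^{\eps}\Pr[\M(D')\in E]+\delta
\]
for every event $E$ and every two datasets $D,D'$ that differ in one record. We write $\eps$-DP for $(\eps,0)$-DP.
\end{definition}

Two classical rules let one build on an $\eps$-DP algorithm without looking inside it. Any function of one run is $\eps$-DP, and any function of $k$ runs is $k\eps$-DP. Liu and Talwar~\cite{LT}, improving a theorem of Gupta et al.~\cite{GLMRT}, added a third rule. If each run comes with a score, then one can make any number of runs and release a high-scoring one at a cost of about $2\eps$. They also showed how to test cheaply whether a high score is likely. Later work has sharpened and extended both algorithms~\cite{PS,CLNSS,CL,GKKKMZ,CHU}.

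These results concern scores and success probabilities. There is much else one could do with many runs: steer a search, aggregate the outputs, test a property of their distribution, or fit a model to them. This paper is about the following question. \emph{Which computations on many runs of a private algorithm cost only a constant times as much privacy as one run, and is selection the only way to perform them?}

We use the oracle model of~\cite{LT}. Fix $\eps\in(0,1]$. The \emph{candidates} are randomized algorithms $\M_1,\M_2,\ldots$. A \emph{wrapper} is an algorithm that sees the dataset $D$ only by requesting independent runs of $\M_i(D)$, for indices $i$ that it may choose adaptively. It has \emph{overhead} $c$ if its output is $c\eps$-DP whenever all candidates are $\eps$-DP. Composition of $k$ runs has overhead $k$, and selection has overhead about $2$.

We first show that, however many runs a wrapper makes, its output can be guessed from $\lfloor c\rfloor$ of them.

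\begin{theorem}\label{thm:intro-few}
Let $W$ be a wrapper with overhead $c$ that makes at most $T$ runs, on any number of candidates. There is a procedure $G$ such that
\begin{enumerate}[(a)]
\item $G$ makes at most $\lfloor c\rfloor$ runs. It simulates $W$ and answers all other requests with dummy values.
\item For all candidates, datasets and events $E$,
\[
\Pr[W\in E]\le C_c\,T^{2c}\cdot\Pr[G\in E],
\]
where $C_c$ depends only on $c$.
\end{enumerate}
\end{theorem}

The other runs can thus serve only to decide which guesses to keep. Our second result identifies the decisions that are cheap. Write $P\approx_\Gamma R$ if the probabilities that $P$ and $R$ give to each outcome are within a factor $\Gamma$.

\begin{theorem}\label{thm:intro-test}
Let $\Gamma\ge2$ and $\beta\in(0,1/2)$, and let $\mathcal Y,\mathcal N$ be sets of distributions. Suppose that some test on $n$ samples accepts each $P\in\mathcal Y$, and rejects each $R$ with $R\approx_\Gamma P$ for some $P\in\mathcal N$, with probability at least $2/3$. Then there is a wrapper such that
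\begin{enumerate}[(a)]
\item Its overhead is $16\ln(1/\beta)/\ln\Gamma$, regardless of $n$.
\item It decides whether the law of $\M(D)$ is in $\mathcal Y$ or in $\mathcal N$, with error probability at most $\beta$.
\item It makes $\poly(n\Gamma/\beta)$ runs.
\end{enumerate}
\end{theorem}

Our main theorem says that guessing, testing and the selection algorithm of~\cite{LT} together generate all wrappers.

\begin{theorem}\label{thm:normal}
Fix $c\ge1$. Let $W$ be a wrapper for one candidate, with overhead $c$ and at most $T$ runs, and let $\beta\in(0,1)$. There is a wrapper $W^*$ such that
\begin{enumerate}[(a)]
\item $W^*$ is the Liu--Talwar selection algorithm, applied to a mechanism that computes an answer from $\lfloor c\rfloor$ runs and then accepts or rejects it by a private test.
\item For every candidate and dataset, the outputs of $W$ and $W^*$ are within total variation distance $\beta$.
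\item $W^*$ has overhead $66c+1$ and makes $\poly(T/\beta)\ln(2/\eps)$ runs.
\end{enumerate}
\end{theorem}

This leads to a characterization of the optimal overhead of an arbitrary task. A \emph{guess-and-check scheme} is a non-private algorithm that proposes an answer from a few runs and tests it on fresh runs. Roughly, it has \emph{size} $\kappa$ if the proposal uses at most $\kappa$ runs, and biasing the fresh runs by a factor $\gamma$ inflates the bound on its error by at most $\gamma^\kappa$. Its \emph{cost} is the sample size of the test divided by the probability of passing it. Definition~\ref{def:scheme} has the details.

\begin{theorem}\label{thm:char}
Fix $c,\kappa\ge1$. For every task on the output distribution of one candidate, and every $\beta\in(0,1/2]$:
\begin{enumerate}[(a)]
\item A wrapper with overhead $c$, error $\beta$ and $T$ runs gives a scheme of size $16c$, error $6\beta$ and cost $\poly(T/\beta)$.
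\item A scheme of size $\kappa$, error $\beta$ and cost $M$ gives a wrapper with overhead $6\kappa+1$, error $2\beta$ and $\poly(M/\beta)\ln(2/\eps)$ runs.
\end{enumerate}
\end{theorem}

We comment on the scope of these results. No bound depends on the number of possible outputs of the candidates or of the wrapper. The polynomials in Theorems~\ref{thm:normal} and~\ref{thm:char}(a) have degree $O(c^2)$. They count runs: $G$ is as fast as $W$, but our tests need not be computationally efficient. Theorems~\ref{thm:normal} and~\ref{thm:char} extend to $K$ candidates with a constant factor loss in $c$ and a $\poly(K)$ loss in runs. They are theorems about pure DP. Theorem~\ref{thm:intro-few} also has versions for Gaussian DP, with $O(c^2)$ runs, and for approximate DP with $\delta\le\eps T^{-O(c)}$. Some such condition on $\delta$ is necessary.

We give two main applications.

\medskip\noindent{\bf Adaptive hyperparameter search:} Liu and Talwar made random search private, and closed their paper by asking about adaptive search methods. We give an answer that covers all methods and all landscapes. Any search with overhead $c$ is matched, with polynomially more runs, by independent restarts of a search of depth $\lfloor c\rfloor$. If the search is guided by scores of bounded precision, it is matched by random search from a fixed prior. So a superpolynomial advantage over random search is incompatible with constant overhead.

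\medskip\noindent{\bf Learning from private candidates:} Selection can be viewed as learning a threshold that a fresh score rarely exceeds. More generally, suppose that the candidate outputs labeled examples, and that we want a hypothesis with error $\alpha$. With composition, the privacy cost grows without bound as $\alpha\to0$. We show that every class of finite VC dimension can be learned with an overhead independent of $\alpha$. For wrappers with $\lceil\alpha^{-2}\rceil$ runs, the optimal overhead equals, up to constants, the optimal size of a public-coin sample compression scheme.

\subsection{Other Related Work}
Papernot and Steinke~\cite{PS} analyze selection under R\'enyi DP. Cohen et al.~\cite{CLNSS} treat selection, top-$k$ selection and testing by dropping runs at a random rate, and Ghazi et al.~\cite{GKKKMZ} extend this to unequal privacy parameters. Cohen and Lyu~\cite{CL} charge only for runs that hit a target. Chaturvedi, Henzinger and Upadhyay~\cite{CHU} give a near-optimal pure DP test for whether a success probability exceeds a threshold. Theorem~\ref{thm:intro-test} has worse constants, but applies to arbitrary properties of the output distribution. Wang et al.~\cite{HyPO} allow adaptive search when the proposals stay within a bounded ratio of a fixed prior.

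The closest converse results are the factor-two lower bound of~\cite{LT} and the trade-offs between overhead and runs proved by Talwar~\cite{Talwar}. Both are for specific selection problems. Talwar's bounds also allow runs on other datasets, which we do not. He applies group privacy along a path to an instance whose good outputs are too rare to be seen, and the first step of our proof of Theorem~\ref{thm:intro-few} uses the same idea. The second step is in the spirit of the Margulis--Russo formula. Beimel, Nissim and Stemmer~\cite{BNS} characterize pure private learning by guesses that do not depend on the data. We know of no earlier structure theorem for general wrappers.

Our test is a form of the inverse sensitivity mechanism~\cite{AD}, which underlies the known reductions from privacy to robustness~\cite{HKMN,AUZ}. There, neighboring inputs differ in one sample. Here the law of every sample changes. The coupling that bridges this gap is the standard maximal coupling. A Poisson version of it is used by Liu et al.~\cite{PPR} to compress private mechanisms. Lemma~\ref{lem:deletion} is an instance of the equivalence of adaptive and oblivious adversaries due to Blanc and Valiant~\cite{BV}. We prove the form we need by the block-by-block method of Goldreich, Goldwasser and Ron~\cite{GGR}. Sample compression is due to Littlestone and Warmuth~\cite{LW}. Livni et al.~\cite{LMNP} connect it to privacy in a different way, by protecting all but a few training examples.

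\subsection{Organization}
Section~\ref{sec:few} proves Theorem~\ref{thm:intro-few}, and Section~\ref{sec:test} constructs the private test. Section~\ref{sec:gc} combines them to prove Theorems~\ref{thm:normal} and~\ref{thm:char}. Section~\ref{sec:apps} gives the applications. The appendices hold three deferred proofs and two tight examples.

\section{Preliminaries and Notation}

Candidates have outputs in a countable set $X$. Wrappers have outputs in a countable set $Y$, which contains a symbol $\bot$. For distributions $P,R$, we write $P\approx_\gamma R$ if $P(x)/\gamma\le R(x)\le\gamma P(x)$ for all $x$. We let $\dist(P,R)$ be the least integer $i\ge0$ with $P\approx_{e^{i\eps}}R$, or $\infty$ if there is none. With several candidates, $P=(P_1,P_2,\ldots)$ is a family of distributions, and these relations must hold in every coordinate.

Let $W_P$ be the output distribution of a wrapper $W$ whose runs are drawn from $P$. Then $W$ has overhead $c$ if and only if
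\[
\dist(P,R)\le1\quad\Longrightarrow\quad W_P\approx_{e^{c\eps}}W_R .
\]
Indeed, any such pair arises from $\eps$-DP candidates that follow $P$ or $R$ according to one bit of the first record. We pad a wrapper with at most $T$ runs so that it makes exactly $T$.

\begin{lemma}\label{lem:group}
If $W$ has overhead $c$ and $\dist(P,R)\le i$, then $W_R\le e^{2c\eps i}\,W_P$.
\end{lemma}
\begin{proof}
We may assume $i\ge1$. For $j=0,\ldots,2i$, consider the distribution proportional to $P^{1-j/2i}R^{j/2i}$. From one $j$ to the next, the unnormalized weights change by a factor of at most $e^{\eps/2}$, and so does their sum. Consecutive distributions are therefore at distance at most $1$.
\end{proof}

We use the thresholding algorithm of Liu and Talwar, which we call \Select. It is given a mechanism that outputs a pair $(y,b)$ with $b\in\{0,1\}$, and parameters $\sigma,\eps_0\in(0,1]$. It runs the mechanism until $b=1$ and then outputs $y$. After each failure it gives up with probability $\sigma$, and it gives up in any case after $O(\sigma^{-1}\ln(2/\eps_0))$ rounds. When it gives up it outputs $\bot$.

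\begin{theorem}[{\cite[Theorem 3.1]{LT}}]\label{thm:LT}
If the mechanism is $\eps_1$-DP, then
\begin{enumerate}[(a)]
\item \Select{} is $(2\eps_1+\eps_0)$-DP.
\item It gives up with probability at most $3\sigma/(2\Pr[b=1])$.
\item Given that it does not give up, its output has the law of $y$ given $b=1$.
\end{enumerate}
\end{theorem}

We always take $\eps_0=\eps$.

As in~\cite{LT}, $K$ candidates can be merged into one that outputs $(i,\M_i(D))$ for a uniform $i\in[K]$. A wrapper for the merged candidate is also a wrapper for the original ones. Conversely, take a wrapper for $K$ candidates with overhead $c$ and $T$ runs. Answer each request for $\M_i$ by running \Select{} on the merged candidate, accepting index $i$, with $\sigma=\beta/(2KT)$ and with $\bot$ replaced by a fixed element of $X$. This changes the output by at most $\beta$ in total variation. Each answer is $3\eps$-DP, for any $\eps$-DP candidate with outputs in $[K]\times X$. So the new wrapper has overhead $6c$ by Lemma~\ref{lem:group}.

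\section{Only a few runs matter}\label{sec:few}

In this section the number of candidates is unrestricted. Fix any family $P^0$ of \emph{dummy} distributions that does not depend on the data. A constant output will do. The idea is to dilute the real runs with dummy ones until the wrapper almost never sees a real run. If some output then needed more than $c$ real runs, its probability would be too sensitive to the rate of dilution.

\begin{algorithm}[ht]
\flushleft Input: a wrapper $W$ with $T$ runs, an integer $k$, a rate $t_0$, and sampling access to $P$.
\begin{itemize}
\item Flip $T$ independent coins, each heads with probability $t_0$.
\item If there are more than $k$ heads, output $\bot$.
\item Otherwise simulate $W$ and return its output. Answer its $j$-th request from $P$ if coin $j$ is heads, and from $P^0$ if not.
\end{itemize}
\caption{The guesser $G$.}\label{alg:guess}
\end{algorithm}

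\begin{theorem}\label{thm:few}
Let $W$ have overhead $c$ and make $T\ge2$ runs. Put $k=\lfloor c\rfloor$, $\theta=k+1-c$ and $t_0=\theta/(4T)$. Then for every $P$ and every $E\subseteq Y$,
\[
W_P(E)\le B\cdot G_P(E),\qquad\text{where}\quad B=\frac{8(k+1)}{\theta}\Big(\frac{4eT^2}{\theta}\Big)^{c}.
\]
\end{theorem}

\begin{proof}
Let $P^t=tP+(1-t)P^0$ and $\varphi(t)=W_{P^t}(E)$. We generate the runs of $P^t$ using $T$ coins of bias $t$, and let $J$ be the number of heads. If the odds $t/(1-t)$ and $t'/(1-t')$ are within a factor $e^\eps$, then so are $t$ and $t'$, and so are $1-t$ and $1-t'$. In that case $\dist(P^t,P^{t'})\le1$, and
\begin{equation}\label{eq:step}
\varphi(t')\le e^{c\eps}\varphi(t).
\end{equation}

At $t=1-1/T$, all coins are heads with probability at least $1/4$. Hence $W_P(E)\le4\varphi(1-1/T)$. The odds of $1-1/T$ and of $t_0$ differ by a factor of at most $T/t_0$. Applying~\eqref{eq:step} $\lceil\ln(T/t_0)/\eps\rceil$ times gives
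\begin{equation}\label{eq:dilute}
W_P(E)\le4\,(eT/t_0)^c\,\varphi(t_0).
\end{equation}
In particular we may assume $\varphi(t_0)>0$.

Now let $t_1$ have $e^\eps$ times the odds of $t_0$. The likelihood ratio of a sequence of coins under biases $t_1$ and $t_0$ is $e^{\eps J}/(1+t_0(e^\eps-1))^T$. Given the coins, the behavior of $W$ does not depend on the bias. So, with all expectations taken at bias $t_0$,
\[
\E\big[e^{\eps J}\mid W\in E\big]
=\big(1+t_0(e^\eps-1)\big)^T\,\frac{\varphi(t_1)}{\varphi(t_0)}
\le e^{2\eps t_0T+c\eps},
\]
by~\eqref{eq:step} and $e^\eps-1\le2\eps$. Jensen's inequality gives
\[
\E[J\mid W\in E]\le c+2t_0T=k+1-\theta/2 .
\]
By Markov's inequality, $\Pr[J\le k\mid W\in E]\ge\theta/(2(k+1))$. Therefore
\[
G_P(E)\ge\Pr[J\le k,\ W\in E]\ge\frac{\theta}{2(k+1)}\,\varphi(t_0).
\]
Together with~\eqref{eq:dilute}, this proves the theorem.
\end{proof}

Theorem~\ref{thm:intro-few} follows. Dilution also works for weaker notions of privacy. An algorithm is $\mu$-Gaussian DP~\cite{DRS} if, for every event $E$, the quantity $\Phi^{-1}(\Pr[\M(D)\in E])$ changes by at most $\mu$ between neighboring datasets. Here $\Phi$ is the standard normal distribution function.

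\begin{theorem}\label{thm:few-approx}
Let $W$ be a wrapper with $T\ge3$ runs, and let $c\ge1$.
\begin{enumerate}[(a)]
\item Suppose $W$ is $(c\eps,\delta)$-DP on all $\eps$-DP candidates, where $\delta\le\eps T^{-4c-5}$. Then some guesser with $\lceil4c\rceil+2$ runs satisfies $W_P(E)\le4T^{4c}\,G_P(E)+1/T$ for all $P$ and $E$.
\item Suppose $W$ is $c\mu$-Gaussian DP on all $\mu$-Gaussian DP candidates, where $\mu\in(0,1]$. Then some guesser with $\lceil36c^2\rceil$ runs satisfies $G_P(E)\ge\frac12T^{-36c^2}$ whenever $W_P(E)\ge\frac12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. The order $c^2$ in part (b) matches composition, since $k$ runs of a $\mu$-Gaussian DP algorithm are $\sqrt k\mu$-Gaussian DP.

\section{Private tests from tolerant tests}\label{sec:test}

In this section and the next there is one candidate. A \emph{test} is a function $f:X^n\to[0,1]$, and $F(R)=\E_{x\sim R^n}f(x)$ is its acceptance probability on $R$. For $\kappa\ge1$, define its \emph{envelope}
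\[
F^{[\kappa]}(P)=\sup_R\ e^{-\kappa\eps\dist(P,R)}\,F(R).
\]
This is the best acceptance probability available to an adversary who may bias the samples by a factor $\gamma=e^{i\eps}$, but is then discounted by $\gamma^{-\kappa}$. The logarithm of the envelope has low sensitivity, but it depends on the unknown distribution $P$. We will compute from finitely many runs a statistic that is about as stable, and that lies approximately between $F$ and its envelope.

\subsection{Priorities}
Attach to each run $x$ an independent \emph{priority} $u$, uniform on $[0,1]$. A change in the law of the runs can then be moved into the priorities.

\begin{lemma}\label{lem:coupling}
Let $P\approx_\gamma R$. There is a coupling of a run $(x,u)$ from $P$ with a run $(x',u')$ from $R$ such that $1/\gamma\le u/u'\le\gamma$, and $x=x'$ unless both $u$ and $u'$ exceed $1/\gamma$.
\end{lemma}
\begin{proof}
To generate $(x,u)$, draw $(x,v)$ uniformly from the region $\{(x,v):0<v\le P(x)\}$ and put $u=v/P(x)$. Do likewise for $R$. Both regions have measure $1$. So we can couple the two points so that they either coincide or both lie outside the intersection of the regions. In the first case $x=x'$ and $u/u'=R(x)/P(x)$. In the second case $v>R(x)\ge P(x)/\gamma$, so $u\in(1/\gamma,1]$. The same holds for $u'$.
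\end{proof}

Given runs $(x_j,u_j)$, let $S(s)=\{j:u_j\le s\}$. For a nonempty set $S$ of indices, let $\widehat P_S$ be the empirical distribution of $(x_j)_{j\in S}$. By Lemma~\ref{lem:coupling}, for small $s$, the set $S(s)$ on a neighboring dataset is some set between $S(se^{-\eps})$ and $S(se^{\eps})$. We will therefore maximize over all such sets. There are exponentially many, and the maximum might overfit. The next lemma shows that it gains almost nothing over a fixed reweighting of $P$. Its proof is in Appendix~\ref{app:deletion}.

\begin{lemma}\label{lem:deletion}
There is a constant $C_0$ such that the following holds for every test $f$ on $n$ samples, $\gamma\ge1$, $\alpha\in(0,1)$ and $M\ge(C_0n\gamma/\alpha)^{C_0}$. Let $x_1,\ldots,x_M$ be independent with law $P$, and fix $A\subseteq[M]$ with $|A|\ge M/\gamma$. Except with probability $e^{-\sqrt M}$, every $S$ with $A\subseteq S\subseteq[M]$ satisfies
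\[
F(\widehat P_S)\le\sup_{R\approx_\gamma P}F(R)+5\alpha .
\]
\end{lemma}

\subsection{A stable statistic for any test}

\begin{algorithm}[ht]
\flushleft Input: a test $f$ on $n$ samples, $\kappa\ge1$, $\xi\in(0,1)$, and sampling access to $P$.

Set $\rho=\lceil\ln(1/\xi)/(2\eps)\rceil$, $\lambda=e^{-1-\rho\eps}$, and $N=\lceil(Cn/\xi)^C\rceil$ for a large constant $C$.
\begin{itemize}
\item Draw $N$ runs with priorities.
\item For $0\le i\le\rho$, say that a nonempty set $S$ has level $i$ if $S(\lambda e^{-i\eps})\subseteq S\subseteq S(\lambda e^{i\eps})$.
\item Return $V=\max\big\{\xi,\ \max\{e^{-2\kappa\eps i}F(\widehat P_S): 0\le i\le\rho,\ S\text{ has level }i\}\big\}$.
\end{itemize}
\caption{The statistic $V$.}\label{alg:V}
\end{algorithm}

\begin{theorem}\label{thm:V}
The output $V\in[\xi,1]$ of Algorithm~\ref{alg:V} satisfies the following.
\begin{enumerate}[(a)]
\item If $\dist(P,P')\le1$, the outputs on $P$ and $P'$ can be coupled so that $|\ln V-\ln V'|\le2\kappa\eps$ always.
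\item With probability at least $1-\xi$, we have $F(P)-\xi\le V\le F^{[\kappa]}(P)+\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
All thresholds $\lambda e^{\pm i\eps}$ lie in $[e^{-3}\xi,e^{-1}]$.

For part (a), couple each run by Lemma~\ref{lem:coupling} with $\gamma=e^\eps$. A set $S$ of level $i<\rho$ for $P$ has level $i+1$ for $P'$. Its priorities are at most $e^{-1}\le e^{-\eps}$, so its runs have the same values on both sides. A set of level $\rho$ contributes at most $e^{-2\eps\rho}\le\xi\le V'$. Hence $V\le e^{2\kappa\eps}V'$, and the other direction is symmetric.

For part (b), let $\alpha=\xi/(10n)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, except with probability $\xi/2$ we have $|S(s)|\in(1\pm\alpha/4)\,sN$ for all $s\in[e^{-3}\xi,1]$. Fix such priorities. The values $x_j$ are still independent with law $P$.

Let $M=|S(\lambda)|$. The mean of $F(\widehat P_{S(\lambda)})$ is within $n^2/M$ of $F(P)$, and changing one $x_j$ changes it by at most $n/M$. By McDiarmid's inequality it is at least $F(P)-\xi$, except with probability $\xi/4$. Since $S(\lambda)$ has level $0$, this is the lower bound.

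For the upper bound, let $A_i=S(\lambda e^{-i\eps})$ and $U_i=S(\lambda e^{i\eps})$. As $i$ varies, the pair $(A_i,U_i)$ takes at most $N+1$ values. Apply Lemma~\ref{lem:deletion} to each, with ratio $|U_i|/|A_i|$. For large $C$, the total failure probability is at most $\xi/4$. Put $\gamma=e^{2i\eps}$ and $\gamma'=(1+\alpha)\gamma$, so that $|U_i|/|A_i|\le\gamma'$. Then every $S$ of level $i$ has
\[
F(\widehat P_S)\le\sup_{R\approx_{\gamma'}P}F(R)+5\alpha .
\]
It remains to replace $\gamma'$ by $\gamma$. Given $R\approx_{\gamma'}P$, let $R'=(1-s)R+sP$, where $s=(\gamma'-\gamma)/(\gamma'-1)$. We have $(1-s)\gamma'+s=\gamma$, and so $(1-s)/\gamma'+s\ge1/\gamma$ by convexity. Thus $\dist(P,R')\le2i$. The total variation distance between $R$ and $R'$ is at most $s(1-1/\gamma')\le\alpha$, so $F(R)\le F(R')+n\alpha$. We conclude that
\[
e^{-2\kappa\eps i}F(\widehat P_S)\le F^{[\kappa]}(P)+(n+5)\alpha\le F^{[\kappa]}(P)+\xi. \qedhere
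\]
\end{proof}

By part (a), $\ln V$ can be used as if it were a query of sensitivity $2\kappa\eps$: one conditions on the coupled runs, applies a privacy guarantee for such queries, and averages. In particular, a list of tests can be passed to the exponential mechanism or the sparse vector technique.

\begin{proof}[Proof of Theorem~\ref{thm:intro-test}]
Let $\xi=\min\{\beta/2,1/(4\Gamma)\}$. By a majority vote, reduce the error of the given test to $\xi$. Run Algorithm~\ref{alg:V} with $\kappa=1$. If $P\in\mathcal Y$ then $F(P)\ge1-\xi$, and if $P\in\mathcal N$ then $F^{[1]}(P)\le1/\Gamma$. So, except with probability $\beta/2$, we have $V\ge3/4$ in the first case and $V\le5/(4\Gamma)$ in the second. The gap in $\ln V$ is $\ln(3\Gamma/5)\ge\frac14\ln\Gamma$. Add Laplace noise of scale $\ln\Gamma/(8\ln(1/\beta))$ to $\ln V$ and compare with the middle of the gap. This adds at most $\beta/2$ to the error, and the overhead is $16\ln(1/\beta)/\ln\Gamma$.
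\end{proof}

Tolerance is also necessary. By Lemma~\ref{lem:group}, a wrapper with overhead $c$ and error $\beta$ is itself a test that tolerates every $\Gamma=e^{i\eps}$ with $\beta\,\Gamma^{2c}\le1/3$.

\section{Guess and check}\label{sec:gc}

A \emph{task} consists of a set $\mathcal P$ of distributions on $X$ and a set $\Val(P)\subseteq Y$ of valid answers for each $P\in\mathcal P$. A wrapper has error $\beta$ if $W_P(\Val(P))\ge1-\beta$ for all $P\in\mathcal P$. We do not assume that validity can be verified. Privacy is required on all distributions, whether or not they lie in $\mathcal P$.

\begin{definition}\label{def:scheme}
A \emph{guess-and-check scheme} uses $k$ runs and its own coins to produce a guess $g$. The guess specifies an answer $y_g\in Y$ and a test $f_g:X^n\to[0,1]$. The scheme has \emph{size} $\kappa\ge\max\{k,1\}$, \emph{error} $\beta$ and \emph{cost} $n/p$ if, for every $P\in\mathcal P$ and with $g$ generated from runs of $P$,
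\[
\E\,F_g(P)\ge p\qquad\text{and}\qquad\E\big[\one\{y_g\notin\Val(P)\}\,F_g^{[\kappa]}(P)\big]\le\beta p .
\]
\end{definition}

For example, the second condition holds if the test of each invalid guess accepts with probability at most $\beta p$, under every bias up to the factor $(\beta p)^{-1/\kappa}$.

\subsection{From schemes to wrappers}

\begin{algorithm}[ht]
\flushleft Input: a guess-and-check scheme, $\kappa\ge1$, $\xi\in(0,1)$, and sampling access to $P$.

Run \Select{} with $\sigma=\xi$ on the following mechanism:
\begin{itemize}
\item draw a guess $g$;
\item compute $V$ for the test $f_g$ by Algorithm~\ref{alg:V}, using fresh runs;
\item set $b=1$ with probability $V/2$, and $b=0$ otherwise;
\item output $(y_g,b)$.
\end{itemize}
\caption{Selection from checked guesses.}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} has overhead $2k+4\kappa+1$ and makes $\poly((n+k)/\xi)\ln(2/\eps)$ runs. If $\E\,F_g(P)>2\xi$, then its output lies in a set $E$ with probability at most
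\[
\frac{\E\big[\one\{y_g\in E\}\,F_g^{[\kappa]}(P)\big]+5\xi}{\E\,F_g(P)-2\xi}.
\]
\end{lemma}

\begin{proof}
The guess is $k\eps$-DP. Given $g$, use the coupling of Theorem~\ref{thm:V}(a), and say $V\le V'$. Then $V'/V\le e^{2\kappa\eps}$, and
\[
\frac{1-V/2}{1-V'/2}\le1+(V'-V)\le\frac{V'}{V}.
\]
So $b$ is $2\kappa\eps$-DP given $g$, and the mechanism is $(k+2\kappa)\eps$-DP. Theorem~\ref{thm:LT} gives the overhead and the number of runs.

By Theorem~\ref{thm:V}(b), $F_g(P)-2\xi\le\E[V\mid g]\le F_g^{[\kappa]}(P)+2\xi$. Hence
\[
2\Pr[b=1]\ge\E\,F_g(P)-2\xi,\qquad
2\Pr[y_g\in E,\ b=1]\le\E\big[\one\{y_g\in E\}\,F_g^{[\kappa]}(P)\big]+2\xi .
\]
By Theorem~\ref{thm:LT}, the output lies in $E$ with probability at most the second quantity plus $3\xi$, divided by the first.
\end{proof}

Theorem~\ref{thm:char}(b) follows by taking $\xi=\beta p/10$. The error is at most $1.5\beta/0.8\le2\beta$, and the overhead is at most $6\kappa+1$.

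\subsection{From wrappers to schemes}
Theorem~\ref{thm:few} suggests rejection sampling: draw $y$ from $G_P$ and keep it with probability $W_P(y)/(B\,G_P(y))$. This ratio cannot be estimated from runs, since both of its terms may be arbitrarily small. We evaluate it instead on the empirical distribution of a pool of runs that includes those used for the guess. Weighting the pool by priorities makes the resulting test tolerant.

\begin{lemma}\label{lem:decomp}
Fix $c\ge1$. Let $W$ have overhead $c$ and $T$ runs, and let $\zeta\in(0,1)$. There are a guess-and-check scheme with $k=\lfloor c\rfloor$ and a number $p\in(0,1]$, with $n/p\le\poly(T/\zeta)$, such that for every $P$ and every $E\subseteq Y$:
\begin{enumerate}[(a)]
\item $\E\,F_g(P)\ge(1-\zeta)\,p$.
\item $\E\big[\one\{y_g\in E\}\,F_g^{[16c]}(P)\big]\le(W_P(E)+2\zeta)\,p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad $W$ so that $T\ge\max\{2,k\}$, and take $G$ and $B$ from Theorem~\ref{thm:few}. Let $G(y\mid z)$ be the probability that $G$ outputs $y$ when its real runs are taken in order from $z\in X^k$. Set
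\[
\Gamma=\lceil3(T+kB)/\zeta\rceil,\qquad n=\Gamma^8,\qquad p=\frac1{Bn^k}.
\]

\emph{Pools.} A pool is a list of $n$ runs with priorities, $(x_j,u_j)_{j\in[n]}$. Give index $j$ a weight $\omega_j$ proportional to $\max\{u_j,\Gamma^{-5}\}^{-2}$, with $\sum_j\omega_j=1$. Let $\bar P=\sum_j\omega_j\delta_{x_j}$. Call $j$ \emph{visible} if $u_j\le\Gamma^{-1}$, and \emph{inner} if $u_j\le\Gamma^{-2}$. Let $\tau$ be the total weight of the indices that are not inner.

By Chebyshev's inequality, except with probability $4\Gamma^{-3}$, at least $\Gamma^3/2$ priorities are at most $\Gamma^{-5}$. The unnormalized weights then sum to at least $\Gamma^{13}/2$. Each of them is at most $\Gamma^{10}$, and those of indices that are not inner sum to at most $n\Gamma^4=\Gamma^{12}$. Therefore
\begin{equation}\label{eq:pool}
\E\max_j\omega_j\le6\Gamma^{-3},\qquad\E\,\tau\le3\Gamma^{-1}.
\end{equation}

For a tuple $I=(i_1,\ldots,i_k)\in[n]^k$, let $x_I=(x_{i_1},\ldots,x_{i_k})$ and $\omega_I=\omega_{i_1}\cdots\omega_{i_k}$. Call $I$ visible, or inner, if all its entries are. Define
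\[
\Zv(y)=\sum_{I\text{ visible}}\omega_I\,G(y\mid x_I),\qquad
\Zi(y)=\sum_{I\text{ inner}}\omega_I\,G(y\mid x_I).
\]
Consider running $W$ on $\bar P$, by drawing $T$ indices independently from $\omega$. Let $\Psi(y)$ be the probability that all these indices are visible and the output is $y$. Suppose the visible indices have total weight $s>0$, and let $\widetilde P$ be their normalized weighted empirical distribution. Then $\Psi=s^TW_{\widetilde P}$ and $\Zv=s^kG_{\widetilde P}$. Theorem~\ref{thm:few} applied to $\widetilde P$ gives
\begin{equation}\label{eq:dom}
\Psi(y)\le B\,\Zv(y).
\end{equation}
This is also true if $s=0$.

\emph{The scheme.} To guess, draw $I$ uniformly from $[n]^k$, draw a run and a priority for each distinct index in $I$, and draw $y_g=y$ from $G(\cdot\mid x_I)$. The guess $g$ records all of this. Its test completes the pool with fresh runs and priorities, and accepts with probability
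\[
a=\one\{I\text{ inner}\}\cdot\frac{\omega_I\,\Psi(y)}{B\,\Zv(y)} .
\]
If $I$ is inner then $\Zv(y)\ge\Zi(y)>0$, and $a\le1$ by~\eqref{eq:dom}. Formally, $f_g$ is the average of $a$ over the fresh priorities.

\emph{Part (a).} When all runs come from $P$, the pool has independent, identically distributed entries and is independent of $I$. Summing over $I$ and $y$, with the convention $0/0=0$,
\[
\E\,F_g(P)=p\cdot\E\sum_y\Psi(y)\frac{\Zi(y)}{\Zv(y)}
\ge p\cdot\E\Big[\sum_y\Psi(y)-B\sum_y\big(\Zv(y)-\Zi(y)\big)\Big],
\]
by~\eqref{eq:dom}. The first sum in brackets is at least $1-T\tau$, and the second is at most $k\tau$. By~\eqref{eq:pool}, the right side is at least $(1-3(T+kB)/\Gamma)\,p\ge(1-\zeta)\,p$.

\emph{Part (b).} For a pool completed from $P$, define
\[
\bar a=\one\{I\text{ inner}\}\cdot\frac{\omega_I\,W_{\bar P}(y)}{B\,\Zi(y)},\qquad A(g)=\E[\bar a\mid g].
\]
We claim that for every $R$ with $\gamma:=e^{\eps\dist(P,R)}\le\Gamma$,
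\begin{equation}\label{eq:tolerant}
F_g(R)\le\gamma^{16c}A(g).
\end{equation}
Fix $g$. Complete one pool from $P$ and another from $R$, coupled entry by entry as in Lemma~\ref{lem:coupling}. Primes refer to the second pool. The entries indexed by $I$ are the same in both pools. All priorities agree within a factor $\gamma$, so $\omega_j$ and $\omega_j'$ agree within a factor $\gamma^4$. We bound the three factors of $a'$ in turn.

First, $\omega'_I\le\gamma^{4k}\omega_I$. Second, an index that is visible in the second pool has $u_j'\le1/\gamma$, and so $x_j'=x_j$. Hence $\Psi'(y)\le W_Q(y)$, where $Q=\sum_j\omega_j'\delta_{x_j}$ combines the second pool's weights with the first pool's values. Since $\dist(\bar P,Q)\le4\dist(P,R)$, Lemma~\ref{lem:group} gives $\Psi'(y)\le\gamma^{8c}W_{\bar P}(y)$. Third, an index that is inner in the first pool is visible in the second. Hence $\Zv'(y)\ge\gamma^{-4k}\Zi(y)$. Together these give $a'\le\gamma^{8c+8k}\,\bar a$, and taking expectations proves~\eqref{eq:tolerant}.

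A distribution $R$ with $\gamma>\Gamma$ contributes at most $\Gamma^{-16c}\le\Gamma^{-8k-1}\le\zeta p$ to the envelope. Since $A(g)$ does not depend on $R$, we get
\[
F_g^{[16c]}(P)\le A(g)+\zeta p .
\]
Summing over $I$ and $y$ as before, the denominator $\Zi(y)$ cancels, and
\[
\E\big[\one\{y_g\in E\}\,A(g)\big]\le p\cdot\E\,W_{\bar P}(E).
\]
Finally, run $W$ on $\bar P$ by drawing $T$ indices from $\omega$. The indices are independent of the values $x_j$. So when they are distinct, $W$ sees $T$ independent runs of $P$. By~\eqref{eq:pool}, they fail to be distinct with probability at most $3T^2/\Gamma^3\le\zeta$. Thus $\E\,W_{\bar P}(E)\le W_P(E)+\zeta$, which completes part (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
Apply Lemma~\ref{lem:decomp} with $\zeta=\beta$ and $E=Y\setminus\Val(P)$. The first expectation in Definition~\ref{def:scheme} is at least $p/2$, and the second is at most $3\beta p=6\beta\cdot p/2$.
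\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Apply Lemma~\ref{lem:decomp} with $\zeta=\beta/13$. Let $W^*$ be Algorithm~\ref{alg:main} for this scheme, with $\kappa=16c$ and $\xi=\zeta p$. By Lemma~\ref{lem:main}, its overhead is at most $66c+1$, and for every $P$ and $E$,
\[
W^*_P(E)\le\frac{W_P(E)+7\zeta}{1-3\zeta}\le W_P(E)+\frac{10\zeta}{1-3\zeta}\le W_P(E)+\beta .
\]
This is the claimed bound on the total variation distance.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Adaptive hyperparameter search}
Let there be one candidate for each hyperparameter setting. A run returns a model and a score, and the lowest possible score is $0$. A \emph{tuner} is a wrapper that outputs $\bot$ or one of the runs it received. It may choose settings by any rule, such as local search or Bayesian optimization. It \emph{succeeds} if its output has score at least a given target $\tau>0$. We give the dummy runs score $0$.

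\begin{theorem}\label{thm:tuner}
Let $W$ be a tuner with overhead $c\ge1$ and $T\ge2$ runs, and let $k,B,G$ be as in Theorem~\ref{thm:few}. Let $\beta\in(0,1)$, and let $P$ be any family on which $W$ succeeds with probability at least $1/2$.
\begin{enumerate}[(a)]
\item \Select{} applied to $G$, with $\sigma=\beta/(3B)$, has overhead $2k+1$, makes $O(kB\ln(2/\eps)/\beta)$ runs, and succeeds on $P$ with probability at least $1-\beta$.
\item Suppose that $W$ examines only the scores of its runs, and that scores take at most $L$ values. There is a distribution $\pi$ on settings, depending only on $W$, such that one run of a setting drawn from $\pi$ succeeds on $P$ with probability at least $1/(2BL^k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:few}, $G$ outputs a run with score at least $\tau$ with probability at least $1/(2B)$. Such a run is real. Since $G$ is $k\eps$-DP, part (a) follows from Theorem~\ref{thm:LT}.

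For part (b), simulate $G$ and answer each request for a real run with a uniformly random score. Let $\pi$ be the law of the setting of the run that $G$ returns, with an arbitrary setting in case of $\bot$. For fixed coins, $G$ is a decision tree of depth at most $k$ that branches on scores. Consider a successful leaf, which returns a run of some setting $i$. On $P$, this leaf is reached with probability at most $P_i(\text{score}\ge\tau)$. In the simulation it is reached with probability at least $L^{-k}$. Summing over successful leaves and averaging over the coins gives $1/(2B)\le L^k\,\E_{i\sim\pi}P_i(\text{score}\ge\tau)$.
\end{proof}

So in case (b), private random search from $\pi$ matches $W$ on every instance, using $(TL)^{O(c)}$ runs for fixed $\beta$ and $\eps$. By Theorem~\ref{thm:few-approx}(a), the same is true of $(c\eps,\delta)$-DP tuners with $\delta\le\eps T^{-4c-5}$.

\subsection{Learning from private candidates}
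Let $\HH$ be a class of binary classifiers on a countable domain, and let $X$ be the set of labeled examples. A distribution or a sample is \emph{realizable} if some member of $\HH$ has no error on it. The task is to output a hypothesis with error at most $\alpha$ on $P$, whenever $P$ is realizable. Hypotheses may come from any countable set $Y$.

Say that $\HH$ has a \emph{public-coin compression scheme of size $s$}, for an integer $s\ge1$, if the following holds for all large $n$. There is a random map $\mathcal R:X^s\times[n^s]\to Y$ such that, for every realizable sample of $n$ examples, with probability at least $1-1/n$, some $s$-tuple $z$ from the sample and some $r\in[n^s]$ give a hypothesis $\mathcal R(z,r)$ that is correct on the whole sample. This relaxes the classical notion~\cite{LW} by allowing shared randomness and $s\log_2n$ bits of side information.

\begin{theorem}\label{thm:learn}
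\leavevmode
\begin{enumerate}[(a)]
\item Suppose $\HH$ has a public-coin compression scheme of size $s$. Then for all small $\alpha$, some wrapper with overhead $33s+16$ and $\lceil\alpha^{-2}\rceil$ runs solves the task with probability at least $1-\alpha$.
\item Let $a,c\ge1$. Suppose that for all small $\alpha$, some wrapper with overhead $c$ and $\lceil\alpha^{-a}\rceil$ runs solves the task with probability at least $1/2$. Then $\HH$ has a public-coin compression scheme of size $\lceil2ac\rceil+1$, which uses only $\lfloor c\rfloor$ examples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Moran and Yehudayoff~\cite{MY} showed that every class of VC dimension $d$ has a classical compression scheme of size $2^{O(d)}$. So every such class can be learned with overhead $2^{O(d)}$, however small $\alpha$ is. Moreover, overhead $O(d)$ with $\lceil\alpha^{-2}\rceil$ runs is possible for all classes exactly when all classes have public-coin schemes of size $O(d)$. This is a relaxed form of the sample compression conjecture, which we do not settle.

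\section{Conclusions}
For pure differential privacy in the oracle model of Liu and Talwar, composition, tolerant testing and selection account for everything that can be done with a private algorithm at constant overhead. Our simulation preserves the number of runs up to a polynomial. We do not know whether it can also preserve running time, or whether Theorem~\ref{thm:normal} holds without a dependence on the number of candidates.

Appendix~\ref{app:tight} shows that a larger $\delta$ permits at least one further operation, the release of a stable value. It would be interesting to find a complete list of operations for approximate DP, and for wrappers that may also run the candidate on subsets of the data.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:few-approx}}\label{app:approx}
We keep the notation $P^t$, $\varphi$ and $J$ from the proof of Theorem~\ref{thm:few}. For any $t\ge1-1/T$ we have $W_P(E)\le4\varphi(t)$. For any $t_0\le T^{-2}$, Algorithm~\ref{alg:guess} satisfies
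\begin{equation}\label{eq:tail}
\varphi(t_0)\le G_P(E)+\Pr[J>k]\le G_P(E)+T^{-(k+1)} .
\end{equation}

For part (a), take $t_0=T^{-2}$ and $k=\lceil4c\rceil+2$. We can move from $1-1/T$ to $t_0$ in $m=\lceil3\ln T/\eps\rceil$ steps, each changing the odds by a factor of at most $e^\eps$. Hence $\varphi(1-1/T)\le e^{c\eps m}(\varphi(t_0)+m\delta)$. Since $e^{\eps m}\le T^4$ and $m\le2T/\eps$, we get
\[
W_P(E)\le4T^{4c}\,G_P(E)+4T^{-3}+8T^{-4}\le4T^{4c}\,G_P(E)+1/T .
\]

For part (b), note that a run of $P^{\Phi(s)}$ is a post-processing of a normal variable with mean $s$ and variance $1$: the run is real when the variable is positive. So two such families whose parameters differ by at most $\mu$ can be the laws of $\mu$-Gaussian DP candidates on neighboring datasets. Therefore $\Phi^{-1}(\varphi(\Phi(s)))$ changes by at most $c\mu$ when $s$ changes by at most $\mu$.

Move from $s_1=\sqrt{2\ln T}$ to $s_0=-2\sqrt{\ln T}$. We have $\Phi(s_1)\ge1-1/T$ and $t_0:=\Phi(s_0)\le T^{-2}$. If $W_P(E)\ge1/2$ then $\varphi(\Phi(s_1))\ge1/8$, and so
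\[
\Phi^{-1}(\varphi(t_0))\ge\Phi^{-1}(1/8)-c\,(s_1-s_0+\mu)\ge-6c\sqrt{\ln T}.
\]
Since $\Phi(-z)\ge e^{-z^2}$ for $z\ge2$, we get $\varphi(t_0)\ge T^{-36c^2}$. Now apply~\eqref{eq:tail} with $k=\lceil36c^2\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:deletion}}\label{app:deletion}
We show that each set $S$ can be replaced by one with a short description, and then take a union bound over descriptions. Set
\[
q=\lceil4n\gamma/\alpha\rceil,\qquad m=\lceil q^2/\alpha^2\rceil,\qquad L=\lceil16q^2/\alpha\rceil,\qquad\ell=Lm(q-1).
\]

\emph{Removing the normalization.} Add a symbol $*$ to $X$. On a $q$-tuple over $X\cup\{*\}$, consider the value of $f$ on the first $n$ entries other than $*$, or $0$ if there are fewer than $n$ such entries. Let $h$ be the average of this value over all orderings of the tuple, and let $H(\nu)=\E_{z\sim\nu^q}h(z)$. If $\nu(X)>0$, then
\[
H(\nu)=\Pr[\mathrm{Bin}(q,\nu(X))\ge n]\cdot F\big(\nu(\cdot\mid X)\big).
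\]
If $\nu(X)\ge1/\gamma$, the first factor is at least $1-\alpha$ by Chebyshev's inequality. For $S\supseteq A$, let $\nu_S$ be the empirical distribution of all $M$ points after those outside $S$ are replaced by $*$. Then $F(\widehat P_S)\le H(\nu_S)+\alpha$.

\emph{A short description.} Fix a partition of $[M]\setminus A$ into $L$ blocks, each of size at most $2M/L$. Starting from any $S\supseteq A$, we update one block at a time. Let $\nu$ be the distribution for the current set when block $b$ is reached. Define
\[
\psi(x)=\E_{Z\sim\nu^{q-1}}\big[h(x,Z)-h(*,Z)\big].
\]
Let $\psi_b(x)$ be the corresponding average over $m$ independent draws of $Z$. For each $x$ we have $\E|\psi_b(x)-\psi(x)|\le1/\sqrt m$. So we can fix the draws so that the average of $|\psi_b(x_j)-\psi(x_j)|$ over block $b$ is at most $1/\sqrt m$. In the new set, an index $j$ of block $b$ is included if and only if $\psi_b(x_j)>0$.

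Let $d_j\in\{-1,0,1\}$ be the change in the membership of $j$, so that $d_j\psi_b(x_j)\ge0$. The distribution changes by the signed measure $\Delta=\frac1M\sum_jd_j(\delta_{x_j}-\delta_*)$, which has $\|\Delta\|_1\le4/L$. Expand $(\nu+\Delta)^{\otimes q}$ and use the symmetry of $h$. The terms of degree at least two in $\Delta$ contribute at most $e^{4q/L}-1-4q/L\le(4q/L)^2$ in absolute value. Therefore
\[
H(\nu+\Delta)-H(\nu)\ge\frac qM\sum_jd_j\psi(x_j)-\frac{16q^2}{L^2}
\ge-\frac qM\sum_{j\in\text{block }b}|\psi_b(x_j)-\psi(x_j)|-\frac{16q^2}{L^2}.
\]
Summing over the blocks, the final set $S^\circ$ satisfies
\[
H(\nu_{S^\circ})\ge H(\nu_S)-\frac q{\sqrt m}-\frac{16q^2}L\ge H(\nu_S)-2\alpha .
\]
Every entry of every draw of $Z$ is $*$ or one of the $x_j$. So $S^\circ$ is determined by the sample together with a description in $([M]\cup\{*\})^\ell$.

\emph{The union bound.} Fix a description, and condition on the at most $\ell$ points that it names. This fixes the functions $\psi_b$. For $j\in A$ let $\nu_j=P$. For $j$ in block $b$, let $\nu_j$ be the law of a fresh $x\sim P$, replaced by $*$ if $\psi_b(x)\le0$. Let $\bar\nu=\frac1M\sum_j\nu_j$. On $X$ we have $P/\gamma\le\bar\nu\le P$. Hence $\bar\nu(\cdot\mid X)\approx_\gamma P$, and $H(\bar\nu)\le\sup_{R\approx_\gamma P}F(R)$.

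Now $H(\nu_{S^\circ})$ is an average over $q$ independent uniform indices in $[M]$. Except with probability $(q^2+q\ell)/M\le\alpha$, these indices are distinct and none is named by the description. The corresponding entries are then independent, with laws $\nu_j$. So the conditional mean of $H(\nu_{S^\circ})$ is at most $H(\bar\nu)+\alpha$. Changing one unnamed point changes $H(\nu_{S^\circ})$ by at most $q/M$. By McDiarmid's inequality and a union bound, $H(\nu_{S^\circ})\le H(\bar\nu)+2\alpha$ holds for all descriptions, except with probability
\[
(M+1)^\ell\exp(-2\alpha^2M/q^2).
\]
This is at most $e^{-\sqrt M}$ when $C_0$ is large. The errors add up to $5\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
For part (a), we apply the exponential mechanism~\cite{MT} to all compressed descriptions from one pool. This keeps the number of runs independent of $s$. Let $N=\lceil\alpha^{-2}\rceil$ and $\eta=16s+8$. Draw the map $\mathcal R$ for samples of size $N$, and draw $N$ runs with priorities. For a description $(I,r)\in[N]^s\times[N^s]$, let $U$ be the minimum of $1/e$ and the priorities of all runs misclassified by $\mathcal R(x_I,r)$. Put
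\[
w(I,r)=\max\Big\{1,\ \min\Big\{\frac U{\sqrt\alpha},\ \frac1{e\max_{j\in I}u_j}\Big\}\Big\}.
\]
Choose $(I,r)$ with probability proportional to $w(I,r)^\eta$, and output $\mathcal R(x_I,r)$.

We first prove privacy. Fix $\mathcal R$. Consider two pools in which each pair of entries is either identical or related as in Lemma~\ref{lem:coupling} with $\gamma=e^\eps$. If $x_I\ne x_I'$, then some index of $I$ has priority above $1/e$ in both pools, and $w(I,r)=w'(I,r)=1$. If $x_I=x_I'$, the hypothesis is the same in both pools, and $U$ and $\max_{j\in I}u_j$ each change by a factor of at most $e^\eps$. So every $w$ changes by a factor of at most $e^\eps$, and every selection probability by a factor of at most $e^{2\eta\eps}$.

Now fix $(I,r)$ and an event $E$. The law of $(x_j,u_j)_{j\in I}$ changes by a factor of at most $e^{s\eps}$ between neighboring datasets. Given the same values of these entries, couple all other entries by Lemma~\ref{lem:coupling}. It follows that the probability of choosing $(I,r)$ with $\mathcal R(x_I,r)\in E$ changes by a factor of at most $e^{(s+2\eta)\eps}$. Summing over descriptions gives overhead $s+2\eta=33s+16$.

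For utility, call a description bad if its hypothesis has error above $\alpha$. Given $\mathcal R$ and $x_I$, a bad description has $U>\sqrt\alpha$ with probability at most $(1-\alpha^{3/2})^{N-s}$. So, except with probability $o(\alpha)$, all bad descriptions have $w=1$. Their total weight is then at most $N^{2s}=O_s(\alpha^{-4s})$. Next apply the compression guarantee to the runs with priority at most $\alpha^{1/4}/e$, padded to length $N$ by repetition. Except with probability $o(\alpha)$, there is at least one such run, and some description built from these runs is correct on all of them. It has $w\ge\alpha^{-1/4}/e$, and so weight at least $e^{-\eta}\alpha^{-4s-2}$. A bad description is therefore chosen with probability $o(\alpha)+O_s(\alpha^2)$, which is at most $\alpha$ for small $\alpha$.

For part (b), given $n$, take the wrapper for $\alpha=1/(2n)$, and take its guesser $G$ from Theorem~\ref{thm:few}. Here $k=\lfloor c\rfloor$ and $B=O_{a,c}(n^{2ac})$. Let $s=\lceil2ac\rceil+1$. For each $z\in X^k$ and $r\in[n^s]$, draw $\mathcal R(z,r)$ independently from the output distribution of $G$ on the runs $z$. The remaining $s-k$ examples are ignored.

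Let $P$ be uniform on a realizable sample of size $n$. A hypothesis with error at most $\alpha$ on $P$ is correct on the whole sample. By Theorem~\ref{thm:few}, $G$ outputs such a hypothesis with probability at least $1/(2B)$. So this also holds for some fixed tuple $z$ from the sample. The probability that $\mathcal R(z,r)$ fails for every $r$ is at most $\exp(-n^s/(2B))$, which is below $1/n$ for large $n$. \qed

\section{Tight Examples}\label{app:tight}

Both examples use the following observation. Let $P$ be uniform on a random $m$-element subset of $[M]$. A procedure with fewer than $m$ runs has not seen some element of this set. So the probability that it outputs the set tends to $0$ as $M\to\infty$. Taking $X=\mathbb N$, no such procedure outputs the support with a probability that is bounded below over all such $P$.

\subsection{The number of real runs}
The wrapper that outputs the set of values of $k$ runs has overhead $k$. If $P$ is uniform on $k$ points, it outputs the support with probability $k!/k^k$. So $\lfloor c\rfloor$ cannot be lowered in Theorem~\ref{thm:few}, whatever the value of $B$.

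\subsection{The condition on \texorpdfstring{$\delta$}{delta}}
We give a $(c\eps,T^{-c/8})$-DP wrapper with $T$ runs whose output cannot be guessed from fewer than $\lfloor\sqrt T\rfloor$ runs. It follows the propose-test-release method of Dwork and Lei~\cite{DL}.

Let $\rho=\lceil\ln T/(8\eps)\rceil$ and $\lambda=e^{-1-\rho\eps}$. Draw $T$ runs with priorities, and let $A(s)=\{x_j:u_j\le s\}$. Let $d$ be the largest $i\in\{0,\ldots,\rho\}$ with $A(\lambda e^{-i\eps})=A(\lambda e^{i\eps})$. Output $A(\lambda)$ with probability $\frac12e^{-c\eps(\rho-d)}$, and output $\bot$ otherwise.

Couple the runs on neighboring datasets by Lemma~\ref{lem:coupling}. If $d\ge1$, then
\[
A(\lambda e^{-d\eps})\subseteq A'(\lambda e^{-(d-1)\eps})\subseteq A'(\lambda e^{(d-1)\eps})\subseteq A(\lambda e^{d\eps}).
\]
The two outer sets are equal, so $d'\ge d-1$ and $A'(\lambda)=A(\lambda)$. By symmetry $|d-d'|\le1$ always. As in Lemma~\ref{lem:main}, the probabilities of releasing and of not releasing each change by a factor of at most $e^{c\eps}$. The released sets can differ only when $d=0$, and then the release has probability at most $T^{-c/8}$. This proves the privacy claim.

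Now let $P$ be uniform on $\lfloor\sqrt T\rfloor$ points. The lowest threshold is at least $e^{-3}T^{-1/4}$. So every point appears below it, except with probability $\sqrt T\exp(-e^{-3}T^{1/4})=o(1)$. In that case $d=\rho$. The wrapper therefore outputs the support with probability $\frac12-o(1)$.

\end{document}
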